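# Cycle Detection under Local Differential Privacy for Degeneracy-bounded Graphs: A Threshold at Length Six

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a locally private algorithm can distinguish a graph with no cycle of length $k$ from a graph with linearly many edge-disjoint ones, when the degeneracy is bounded but the degrees are not. A trusted curator can do so for every $k$. We show that under edge local differential privacy it is possible **if and only if $k\le5$**. For $k\le5$ we give a four-round algorithm that needs only $n^{1-\Omega(1)}$ disjoint cycles, where $n$ is the number of nodes. For every $k\ge6$ and every constant privacy budget, no algorithm has advantage more than $O(n^{-1/20})$ on a certain pair of input distributions of degeneracy two, however many rounds it uses. Consequently the $k$-cycle packing number, which a curator can publish with constant error, requires error $\Omega(n)$ in the local model. The lower bound rests on a martingale argument that handles unlimited interaction and the fact that both endpoints know each edge.

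**Keywords:** differential privacy, cycle detection, degeneracy, property testing, interactive lower bounds

## 1 Introduction

Differential privacy [7] limits what a published statistic reveals about any one record. In its local form, nobody is trusted with the raw data. The usual version for graphs is edge local differential privacy (edge LDP) [18], in which each node is a user who holds an adjacency list and must protect each of its bits.

Subgraph counting is a central problem in this model [15, 9]. The errors are large on general graphs, so Hillebrand, Suppakitpaisarn and Shibuya [12] turned to graphs of bounded degeneracy. These graphs are sparse everywhere but, like social networks, may have a very large maximum degree $d_{\max}$. For odd $k$, their algorithm counts $k$-cycles with error $\tilde O(d_{\max}^{1/2}n^{(k-2)/2})$. Chen and Peng [6] later obtained error $\tilde O(\sqrt n\,d_{\max}^{k-2})$ for all $k$ and all graphs.

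When degrees are large, these errors reach or exceed the number of edges. A constant fraction of the graph could then consist of edge-disjoint $k$-cycles without the estimate showing that any exist. Better worst-case additive bounds cannot repair this, because a single edge may lie on $\Omega(n)$ cycles. That obstacle says nothing about whether the disjoint cycles can be detected in some other way.

| Length | Detection by earlier counting algorithms | This work, arbitrary $d_{\max}$ |
|---|---|---|
| $k=3$ | if $d_{\max}=o(n)$ [12] | possible in two rounds |
| $k=4,5$ | if $d_{\max}\le n^{1/(2k-4)}/\mathrm{polylog}\,n$ [6] | possible in four rounds |
| $k\ge6$ | if $d_{\max}\le n^{1/(2k-4)}/\mathrm{polylog}\,n$ [6] | impossible in any number of rounds |

*Table 1. Distinguishing no $k$-cycle from $\Omega(n)$ edge-disjoint $k$-cycles, for constant degeneracy and privacy budget.*

### 1.1 Our Contribution

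Let $\mathrm{pack}_k(G)$ be the largest number of edge-disjoint $k$-cycles in $G$. In the **$(k,\delta,\eta)$-detection** problem, the input has degeneracy at most $\delta$. With probability at least $2/3$, the algorithm must answer *no* if $G$ has no $k$-cycle and *yes* if $\mathrm{pack}_k(G)\ge\eta n$. We settle the problem for every length.

**Theorem 1.** *There is an absolute constant $\gamma>0$ with the following property. Let $k\in\{3,4,5\}$, $\delta\ge1$ and $\varepsilon,\eta\in(0,1]$. If $n$ is large and $\delta\ln n/(\varepsilon\eta)\le n^\gamma$, then a polynomial-time $\varepsilon$-edge LDP algorithm solves $(k,\delta,\eta)$-detection in at most four rounds.*

**Theorem 2.** *For every $k\ge6$ there is $\eta_k>0$ such that, for all large $n$, there are two distributions on $n$-node graphs of degeneracy at most two with these properties.*

1. *A graph from the first has no $k$-cycle.*
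2. *A graph from the second has $\mathrm{pack}_k(G)\ge\eta_kn$ with probability $1-o(1)$.*
3. *For every $\varepsilon$-edge LDP algorithm, with any number of rounds, the two resulting transcript distributions have total variation distance $O_{k,\varepsilon}(n^{-1/20})$.*

Changing one edge changes $\mathrm{pack}_k$ by at most one, so a curator can publish it with error $O(1/\varepsilon)$. In the local model, nothing improves on the answer $0$ by more than a constant factor, even if overestimation by an arbitrary factor is allowed.

**Corollary 3.** *Fix $k\ge6$ and $\varepsilon$. Let $f$ be $\mathrm{pack}_k$ or the number of $k$-cycles. Suppose an $\varepsilon$-edge LDP estimate satisfies $f-\beta\le\hat f\le\alpha f+\beta$ with probability at least $2/3$ on every $n$-node graph of degeneracy at most two. Then $\beta\ge\eta_kn/2$ for large $n$, whatever the value of $\alpha$.*

Indeed, otherwise the test $\hat f>\beta$ would distinguish the distributions of Theorem 2.

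### 1.2 Technical Overview

In a degeneracy-bounded graph, few edges join two nodes of high degree. Most cycles of a large packing therefore consist of pairwise nonadjacent high-degree nodes, or *hubs*, connected by paths of low-degree nodes. A cycle of length at most five has room for two hubs. Length six allows three.

**Two hubs.** Detection becomes the question of whether two nonnegative matrices $A$ and $B$, which count paths between hubs, have inner product zero. Users can privately build random-sign sketches of both matrices. The resulting estimate suffices unless both hubs have degree close to $\sqrt n$. In that range we first locate the large entries of $A$ and $B$ and subtract them from the sketches.

**Three hubs.** We start from a Ruzsa–Szemerédi graph with $M$ triangles, all edge-disjoint, and $D=M^{1/2-o(1)}$ triangles through each node. We replace its edges by randomly labeled paths and attach $\Theta(D)$ pendant paths to each hub. A parity condition decides which edges of each triangle are present, so only the joint status of all three is informative.

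We prove that one path has influence $O(D^{-1/2})$ on any private transcript. This alone points to a squared distinguishing advantage of $M/D^2$, which is at least one. We therefore add rare bundles of about $\mu=D^{1/3}$ parallel paths, placed where they complete no triangle. Bounds on higher derivatives show that the effect of a single path can be interpolated from the effects of bundles. The randomness of the bundles then masks the single paths, and the bound drops to $M/(\mu D^2)=o(1)$.

Both steps use the same device. A likelihood ratio is a martingale as the transcript grows. For each group of users, we find a second martingale that ends close to the first and does not move when that group speaks. The total movement caused by the group is then small, regardless of how often it speaks.

### 1.3 Related Works

Other work on counting under edge LDP treats triangles in terms of degeneracy [17] and acyclic patterns [13]. The interactive lower bounds of [9, 6] concern the additive error of a count, and such bounds do not imply hardness of detection. Private graph property testing is also studied in [10]. We know of no earlier work on the present question.

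Without privacy, Eden, Levi and Ron [8] test $C_k$-freeness in bounded-arboricity graphs. They show that one-sided testing takes $\tilde\Theta(n^{1/4})$ queries for $k=4,5$ and $\Omega(n^{1/3})$ queries for $k\ge6$. The reduction to nonadjacent hubs and the use of subdivided tripartite graphs both appear in their work. Bera, Pashanasangi and Seshadhri [3] found a conditional threshold at size six for linear-time counting. Neither result implies ours, since in the local model every user speaks and computation is unrestricted.

Our algorithm uses noisy degrees and list truncation as in [12], color coding [1], and random-sign sketches [14, 5]. Chen and Peng [6] already use hashing, signs and subtraction of a public prediction under edge LDP. Our base graphs follow Behrend, Ruzsa and Szemerédi [2, 19, 20]. The lower bound uses the product structure of private transcripts, as in [16]. Martingale analyses of communication protocols appear in [11].

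## 2 Preliminaries

### 2.1 Notations

Graphs are simple and undirected. Node $v$ has degree $d_v$ and adjacency list $a_v=(a_{vu})_u$. A graph has degeneracy at most $\delta$ if each nonempty subgraph has a node of degree at most $\delta$. Any $s$ nodes then span at most $\delta s$ edges. For a random variable $Z$, we write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$.

### 2.2 Edge Local Differential Privacy

We use the model of [18, 12]. A randomized query on an adjacency list has *budget* $\varepsilon'$ if changing one bit changes the probability of any output event by a factor of at most $e^{\varepsilon'}$. An algorithm runs for finitely many steps. In each step the server chooses a user and a query, based on public coins and earlier answers, and the user publishes the answer. The algorithm is *$\varepsilon$-edge LDP* if, in every execution, the budgets of the queries to each user sum to at most $\varepsilon$. Queries that can be asked simultaneously form a round.

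Adding independent $\mathrm{Lap}(\Delta/\varepsilon')$ noise to the coordinates of a vector of $\ell_1$-sensitivity $\Delta$ has budget $\varepsilon'$ [7]. Unbiased randomized response with budget $\varepsilon'\le1$ gives independent values $\hat a_{vu}$ with mean $a_{vu}$ and magnitude $O(1/\varepsilon')$ [9].

### 2.3 Transcripts and Martingales

Fix an $\varepsilon$-edge LDP algorithm and its public coins. Let $Q$ be the law of the transcript $\tau$ on the empty graph. On input $G$, the first $t$ answers have density
$$F^t(G)=\prod_v f_v^t(a_v)$$
with respect to $Q$. Here $f_v^t(a)>0$ is the product of the density ratios of the answers given by $v$. We suppress the dependence on $\tau$, and omit $t$ for the complete transcript. We extend $F^t$ linearly to distributions and signed measures on graphs. The formula gives three facts.

**(F1)** If $G$ and $G'$ differ in one edge, then $F(G)\le e^{2\varepsilon}F(G')$.

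**(F2)** Let the input have law $\nu$, and let $\nu'$ be a signed measure. Then $F^t(\nu')/F^t(\nu)$ is a martingale that starts at the total mass of $\nu'$. Suppose moreover that $\nu'$ is a distribution, and that the lists of a set $\Gamma$ of users are independent of the other lists and have the same law under both $\nu$ and $\nu'$. Then the factor of $\Gamma$ cancels, so the martingale does not move when a member of $\Gamma$ speaks.

**(F3)** Let $h$ be random, and let the input have law $\nu_h$ given $h$. For any signed measures $\nu'_h$, Bayes' rule gives
$$\mathbb E\left[\frac{F(\nu'_h)}{F(\nu_h)}\,\middle|\,\tau\right]=\frac{F(\mathbb E\,\nu'_h)}{F(\mathbb E\,\nu_h)}.$$

**Theorem 4 (Burkholder [4]).** *Let $q\ge2$, and let $(Z_t)$ be a finite martingale with $Z_0=0$ and final value $Z$. Then $\|Z\|_q^2$ and $\|\sum_t(Z_t-Z_{t-1})^2\|_{q/2}$ agree up to a factor depending only on $q$.*

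In particular, if the $\sigma_i$ are independent uniform signs, independent of the variables $\Psi_i$, then
$$\Big\|\sum_i\sigma_i\Psi_i\Big\|_q^2\le C_q\sum_i\|\Psi_i\|_q^2.\tag{1}$$

## 3 Light Nodes and Their Properties

In this section and the next, $\kappa=\delta\ln n/(\varepsilon\eta)$. We write $a\lesssim b$ if $a\le\kappa^Cb$ for an absolute constant $C$. We choose $\gamma$ so small that each of the finitely many hidden factors is at most $n^{0.001}$.

Every user first spends budget $\varepsilon/2$ to publish
$$\hat d_v=d_v+\mathrm{Lap}(2/\varepsilon)+5\ln n/\varepsilon.$$
We call $v$ *light* if $\hat d_v\le T:=\lceil22\kappa^2\rceil$, and *heavy* otherwise.

**Lemma 5.** *With probability at least $1-1/n$, we have $d_v+1\le\hat d_v\le2n$ for all $v$, and $\sum_v\hat d_v\lesssim n$, and at most $\eta n/2$ edges join two heavy nodes.*

*Proof.* With probability at least $1-1/n$, every noise value has magnitude at most $4\ln n/\varepsilon$. This gives the first claim and $\sum_v\hat d_v\le11\delta n\ln n/\varepsilon$. There are thus at most $\eta n/(2\delta)$ heavy nodes, and they span at most $\eta n/2$ edges. ∎

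In all accuracy statements we fix values $\hat d_v$ satisfying Lemma 5. If $\mathrm{pack}_k(G)\ge\eta n$, there are then $\eta n/2$ edge-disjoint $k$-cycles in which no two heavy nodes are consecutive.

Let $k\in\{4,5\}$. The server draws $\lceil\ln n\rceil$ uniform colorings of the nodes with colors $0,\dots,k-1$. A *trial* consists of one of these colorings and two powers of two, $1\le D_2\le D_1\le4n$. It defines the following disjoint public sets:

- $U$, the nodes of color $0$ with $\hat d_v\in(D_1/2,D_1]$;
- $W$, the nodes of color $2$ with $\hat d_v\in(D_2/2,D_2]$;
- $L_i$, the light nodes of color $i$, for $i=1,3,4$.

For $w\in W$ and $u\in U$, let $A_{wu}$ count the paths $w$–$L_1$–$u$. Let $B_{wu}$ count the paths $w$–$L_3$–$u$ if $k=4$, and $w$–$L_3$–$L_4$–$u$ if $k=5$. Put
$$S=\langle A,B\rangle=\sum_{w,u}A_{wu}B_{wu},\qquad\Sigma=\max(n,D_1D_2).$$

**Lemma 6.**

1. *In $A$ and in $B$, row sums are $\lesssim D_2$, column sums are $\lesssim D_1$, and the total is $\lesssim n$.*
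2. *If $G$ has no $k$-cycle, then $S=0$ in every trial.*
3. *If $\mathrm{pack}_k(G)\ge\eta n$, then with probability $1-o(1)$ some trial has $\sum_{w,u}\min(A_{wu},B_{wu})\gtrsim n$ and $S\gtrsim\Sigma$.*

*Proof.* The first claim holds because inner nodes of the paths have degree at most $T$. The second holds because two paths counted by $A_{wu}$ and $B_{wu}$ form a $k$-cycle.

For the third, consider the $\eta n/2$ cycles above. On each, choose nodes $u,w$ at distance two such that all other nodes are light and $\hat d_u\ge\hat d_w$. With probability $k^{-k}$, the cycle is colored $0,1,\dots,k-1$ in order, with $u$ colored $0$ and $w$ colored $2$. The fraction of cycles so colored lies in $[0,1]$, so it is at least $k^{-k}/2$ with probability at least $k^{-k}/2$. Hence some coloring achieves this with probability $1-o(1)$.

One of the $O(\log^2n)$ pairs $(D_1,D_2)$ then captures $\gtrsim n$ of the cycles. They are edge-disjoint, so at most $\min(A_{wu},B_{wu})$ of them use a given pair $(w,u)$. This proves the first bound and gives $S\gtrsim n$. Finally, $|U|\lesssim n/D_1$ and $|W|\lesssim n/D_2$, so Cauchy–Schwarz gives $S\gtrsim n^2/(|U||W|)\gtrsim D_1D_2$. ∎

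## 4 Short Cycle Detection Algorithm

### 4.1 Triangles

For $k=3$, a small change to the two-round method of [15, 12] suffices. Along with their degrees, all users publish unbiased randomized responses with budget $\varepsilon/4$. Each light user $v$ then keeps only its first $T$ neighbors and publishes
$$\sum_{b\text{ light}}\ \sum_{u\ne b}a_{vb}a_{vu}\hat a_{bu}+\mathrm{Lap}\big(8T^2\max_{b,u}|\hat a_{bu}|/\varepsilon\big).$$
The sum has at most $T^2$ nonzero terms, so this query has budget $\varepsilon/4$.

The total of these reports has mean $0$ if $G$ has no triangle, and mean at least $\eta n/2$ if $\mathrm{pack}_3(G)\ge\eta n$. It contains at most $nT^2$ terms $\hat a_{bu}$, each occurring at most $T$ times, so its variance is $\lesssim n$. By Chebyshev's inequality, comparing the total with $\eta n/4$ solves detection.

### 4.2 Cycles of Length Four and Five

Algorithm 1 sketches the two matrices of a trial. An empty maximum is zero.

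> **Algorithm 1: Sketch$(R)$**
>
> 1. **[Server]** Publish independent uniform vectors $x^1,\dots,x^R\in\{\pm1\}^U$ and independent uniform buckets $\rho(v)\in[R]$ for $v\in L_1\cup L_3$.
> 2. **[User $b\in L_4$, if $k=5$]** Keep only the first $T$ neighbors. For every $v\in L_3$, publish
> $$z_{bv}=a_{bv}\sum_{u\in U}a_{bu}x_u^{\rho(v)}+\mathrm{Lap}(2T^2/\varepsilon').$$
> 3. **[User $v\in L_1\cup L_3$]** If $v\in L_1$ or $k=4$, publish $y_v=\sum_{u\in U}a_{vu}x_u^{\rho(v)}+\mathrm{Lap}(1/\varepsilon')$. Otherwise publish $y_v=\sum_{b\in L_4}a_{vb}z_{bv}+\mathrm{Lap}(\max_b|z_{bv}|/\varepsilon')$.
> 4. **[User $w\in W$]** For every $\rho\in[R]$, publish
> $$\hat A_{w\rho}=\sum_{v\in L_1:\,\rho(v)=\rho}a_{wv}y_v+\mathrm{Lap}\big(\max_{v\in L_1}|y_v|/\varepsilon'\big).$$
> Publish $\hat B_{w\rho}$ in the same way, with $L_3$ in place of $L_1$.

For matrices $\tilde A,\tilde B$ chosen independently of the sketch, the server can compute
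$$\hat S(\tilde A,\tilde B)=R\sum_{w,\rho}\Big(\hat A_{w\rho}-\tfrac1R(\tilde Ax^\rho)_w\Big)\Big(\hat B_{w\rho}-\tfrac1R(\tilde Bx^\rho)_w\Big).$$
We call a trial *critical* if $n^{0.48}<D_2\le D_1<n^{0.52}$.

> **Algorithm 2: Detect**
>
> After the noisy degrees are published, do the following for each trial.
>
> 1. **[All Users and Server]** Compute $\hat S_1=\hat S(0,0)$ from Sketch$(\lceil n^{0.01}D_2\rceil)$.
> 2. **[Server]** If the trial is not critical, flag it when $\hat S_1>n^{-0.002}\Sigma$, and skip Lines 3–5.
> 3. **[All Users and Server]** Run $\Theta(\log n)$ copies of Sketch$(D_2)$. For each $(w,u)$, take the median over the copies of $\sum_\rho x_u^\rho\hat A_{w\rho}$. Let $\tilde A_{wu}$ be this median if it is at least $n^{0.4}$, and $0$ otherwise. Define $\tilde B$ likewise.
> 4. **[All Users and Server]** Compute $\hat S_2=\hat S(\tilde A,\tilde B)$ from a fresh Sketch$(\lceil n^{0.45}\rceil)$.
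> 5. **[Server]** Flag the trial if $\hat S_1>n^{1.04}$ or $\hat S_2>n^{0.998}$.
>
> Answer *yes* if and only if some trial is flagged.

Let $J=O(\log^4n)$ be the total number of sketches, and set $\varepsilon'=\varepsilon/(4J)$. No sketch uses the output of another, so all of them run in the three rounds that follow the degrees.

**Lemma 7.** *Algorithm 2 is $\varepsilon$-edge LDP on all graphs.*

*Proof.* In Line 2 of Algorithm 1, the noiseless vector has $\ell_1$-norm at most $T^2$, and hence sensitivity at most $2T^2$. In Lines 3 and 4, one adjacency bit affects one summand, whose magnitude is at most the numerator of the noise scale. A sketch therefore costs each user at most $2\varepsilon'$. The degrees cost $\varepsilon/2$. ∎

We next bound the bias and variance of the estimates.

**Lemma 8.** *Let $A'=A-\tilde A$ and $B'=B-\tilde B$. Suppose that $|A'|\le\min(A,h)$ and $|B'|\le\min(B,h)$ entrywise. Then $\hat S(\tilde A,\tilde B)$ has mean $\langle A',B'\rangle$ and variance*
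$$\lesssim\frac{nhD_1D_2}{R}+nh(R+D_2)+\frac{nR(R+D_2)^2}{D_2}.\tag{2}$$
*When $R=D_2$, the estimate $\sum_\rho x_u^\rho\hat A_{w\rho}$ has mean $A_{wu}$ and variance $\lesssim D_2$, and likewise for $B$.*

*Proof.* Write $\hat A_{w\rho}=(Ax^\rho)_w/R+\alpha_{w\rho}$ and $\hat B_{w\rho}=(Bx^\rho)_w/R+\beta_{w\rho}$. Condition on the signs $x$. The pairs $(\rho(v),y_v)$ are then independent, and $\alpha$ and $\beta$ are independent arrays of mean zero.

Each $y_v$ is built from at most $T^2$ signs and at most two layers of Laplace noise. The maximum magnitude of polynomially many $\mathrm{Lap}(1)$ variables has second moment $O(\log^2n)$. Thus $\mathbb E\max_vy_v^2\lesssim1$, even given the buckets. A node of $L_1$ has at most $T$ neighbors and a node of $W$ has at most $D_2$. So for any array $g$,
$$\mathrm{Var}(\langle g,\alpha\rangle\mid x)\lesssim\frac1R\sum_{\rho}\sum_{v\in L_1}\Big(\sum_wa_{wv}g_{w\rho}\Big)^2+\|g\|_F^2\lesssim\Big(1+\frac{D_2}R\Big)\|g\|_F^2.\tag{3}$$
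The same holds for $\beta$.

Expand $\hat S$ into four terms. The first is $\frac1R\sum_\rho(x^\rho)^\top A'^\top B'x^\rho$. It has mean $\langle A',B'\rangle$ and variance at most $2\|A'^\top B'\|_F^2/R$. By Lemma 6, the entries of $A'^\top B'$ have magnitude $\lesssim hD_1$, and their magnitudes sum to $\lesssim nD_2$. This gives the first term of (2).

The other three terms have mean zero. By (3), the two that are linear in $\alpha$ or $\beta$ have variance
$$\lesssim(R+D_2)(\|A'\|_F^2+\|B'\|_F^2)\lesssim nh(R+D_2).$$
Applying (3) twice, $R\langle\alpha,\beta\rangle$ has variance $\lesssim R^2(1+D_2/R)^2\,R|W|$. Since $|W|\lesssim n/D_2$, this proves (2).

Finally, $\frac1R\sum_\rho x_u^\rho(Ax^\rho)_w$ has mean $A_{wu}$ and variance $\lesssim D_2^2/R$. By (3), $\sum_\rho x_u^\rho\alpha_{w\rho}$ has variance $\lesssim R+D_2$. ∎

*Proof of Theorem 1.* It remains to prove that Algorithm 2 is accurate. Each use of Chebyshev's inequality for $\hat S_1$ or $\hat S_2$ below fails with probability $n^{-\Omega(1)}$, so a union bound covers the $O(\log^3n)$ trials. Call a trial *good* if it satisfies Lemma 6(3). By (2) with $h\lesssim D_2$,
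$$\mathrm{Var}\,\hat S_1\lesssim n^{0.99}D_1D_2+n^{1.03}D_2^2.$$

In a noncritical trial, $nD_2^2\le n^{-0.04}\Sigma^2$. Since also $nD_1D_2\le\Sigma^2$, the standard deviation of $\hat S_1$ is at most $n^{-0.004}\Sigma$. The trial is therefore not flagged if $S=0$. It is flagged if it is good, because then $S\ge n^{-0.001}\Sigma$.

In a critical trial, the standard deviation of $\hat S_1$ is at most $n^{1.036}$. With probability $1-1/n$, all medians in Line 3 have error at most $n^{0.27}$. On this event,
$$\tilde A_{wu}\ne0\quad\Longrightarrow\quad A_{wu}\ge n^{0.4}/2\ \text{ and }\ |A'_{wu}|\le2n^{-0.13}A_{wu},\tag{4}$$
and likewise for $B$. Lemma 8 applies with $h=2n^{0.4}$ and gives $\mathrm{Var}\,\hat S_2\lesssim n^{1.99}$. If $S=0$, then $\langle A',B'\rangle=0$ as well, and the trial is not flagged.

Now let the critical trial be good. If $S>2n^{1.04}$, then $\hat S_1$ flags it. Otherwise, consider the pairs at which $\tilde A$ or $\tilde B$ is nonzero. By (4), they contribute at most $4n^{0.91}$ to $\sum|A'_{wu}B'_{wu}|$ and at most $4n^{0.64}$ to $\sum\min(A_{wu},B_{wu})$. At every other pair, $A'_{wu}B'_{wu}=A_{wu}B_{wu}\ge\min(A_{wu},B_{wu})$. Hence $\langle A',B'\rangle\ge n^{0.999}-O(n^{0.91})$, and $\hat S_2$ flags the trial. ∎

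## 5 Lower Bound for Long Cycles

We now prove Theorem 2. Notation from Sections 3 and 4 no longer applies. By convexity of total variation distance, we may fix the algorithm's public coins. Constants $C$ may depend on $k$, $\varepsilon$ and any moment or derivative order in the statement. They never depend on the algorithm.

### 5.1 Base Graphs

Let $r=4$ if $k=8$, and $r=3$ otherwise. Let $\ell_1,\dots,\ell_r\ge2$ be integers with sum $k$ that are as equal as possible. Indices are taken modulo $r$.

**Lemma 9.** *There is an absolute constant $c_0$ such that, for each large prime $p$, there is a graph $H$ with the following properties. It has parts $V_1,\dots,V_r$ of size $N=p^{r-2}$, with edges only between consecutive parts. Its $r$-cycles visit every part and partition its edges. Each node lies on exactly $D=\lfloor pe^{-c_0\sqrt{\ln p}}\rfloor$ of them.*

*Proof.* Behrend's construction [2] gives a set $\mathcal S$ of $D$ integers in $[1,p/12)$ with this property: if one element is a weighted average of elements, with positive integer weights of total at most $12$, then all these elements coincide. (Take integers whose digit vectors lie on a sphere and whose digits are below a twelfth of the base, so that no carries occur.) The property also holds modulo $p$, since both sides of such an equation lie in $(0,p)$.

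For $r=3$, let $\phi(a)=a$ and $(m_j)=(1,1,-2)$. For $r=4$, let $\phi(a)=(a,a^2)$ and $(m_j)=(1,2,3,-6)$. Let each $V_j$ be a copy of $\mathbb F_p^{r-2}$, and join $x\in V_j$ to $x+m_j\phi(a)\in V_{j+1}$ for all $a\in\mathcal S$.

The cycles that go around the parts using a single value of $a$ partition the edges, and each node lies on $D$ of them. By the averaging property, every $r$-cycle that visits all parts is of this kind.

For $r=4$ we must exclude two other shapes. A 4-cycle within two parts is impossible, because a nonzero difference $\phi(a)-\phi(b)$ determines $a$ and $b$. A 4-cycle within three parts gives
$$m\phi(a)+m'\phi(c)=m\phi(b)+m'\phi(d),$$
where $a\ne b$ and $m,m'$ are consecutive multipliers. The two coordinates imply $a+b=c+d$, and therefore
$$(m-m')a-(m+m')b+2m'c=0.$$
These coefficients are nonzero, sum to zero and have magnitude at most $12$. So $a=b$, a contradiction. ∎

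We call the nodes of $H$ *hubs* and its $r$-cycles *base cycles*. There are $M=ND=D^{r-1+o(1)}$ base cycles. The edges between $V_j$ and $V_{j+1}$ form *layer $j$*, and $cj$ denotes the edge of base cycle $c$ in that layer. Set
$$K=59,\qquad\mu=D^{1/3},\qquad\Lambda=(K^2+2)D.$$

### 5.2 Random Subdivisions

The input graph consists of the hubs and, for each layer $j$, of $4N\Lambda$ *slots*. A slot is a fixed path on $\ell_j-1$ new nodes. Its first node may be joined to one hub of $V_j$, called its *tail*. Its last node may be joined to one hub of $V_{j+1}$, called its *head*. There are no other edges, so the degeneracy is at most two. A slot with both a tail and a head is a *connector*.

The graph has $\Theta(M)$ nodes. By Bertrand's postulate, we can obtain any large $n$ by choosing $p$ with $M=\Theta(n)$ and adding isolated nodes.

Assign an *intensity* $\lambda_e\ge0$ to each edge of $H$, and intensity zero to nonedges. The *row* of $u\in V_j$ is $(\lambda_{uw})_{w\in V_{j+1}}$. We call $\lambda$ *admissible* if every row has sum at most $\Lambda$. For admissible $\lambda$, we generate the graph in two stages.

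1. Each slot independently receives each possible tail with probability $1/(2N)$, and otherwise no tail. We condition on each hub being the tail of at most $4\Lambda$ slots, an event of probability $1-o(1)$ by Chernoff's bound. Let $\mathbf y$ record all tails.
2. Heads are drawn independently given $\mathbf y$. A slot with tail $u$ receives head $w$ with probability $\lambda_{uw}/(2\Lambda)$. A slot without a tail receives each possible head with probability $1/(2N)$. With the remaining probability, the slot has no head.

If $\lambda$ is not admissible, we first scale every oversized row down to sum $\Lambda$. This operation is 2-Lipschitz in $\ell_1$ and preserves zeros.

Let $\nu_{\mathbf y,\lambda}$ be the law of the graph given $\mathbf y$, and abbreviate $F(\lambda)=F(\nu_{\mathbf y,\lambda})$. On the admissible set, $F(\lambda)$ is a polynomial. We write $\partial_e$ for its derivative in $\lambda_e$. The next lemma is proved in the Appendix.

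**Lemma 10.** *For admissible $\lambda$, any edge $e$ of $H$, $m\ge1$ and $q\ge2$,*
$$\left\|\frac{\partial_e^mF(\lambda)}{F(\lambda)}\right\|_q\le CD^{-m/2}.$$
*The norm is over $\mathbf y$ and the transcript on an input drawn from $\nu_{\mathbf y,\lambda}$.*

**Corollary 11.** *Let $\xi_e=F(\lambda+\mathbf 1_e)/F(\lambda)-1$. Then $|\xi_e|\le C$ for all $\lambda\ge0$. If $\lambda+\mathbf 1_e$ is admissible, then $\|\xi_e\|_q\le CD^{-1/2}$.*

*Proof.* Let $e=uw$. The derivative $\partial_eF$ is $1/(2\Lambda)$ times a sum over the at most $4\Lambda$ slots with tail $u$. Each summand is the difference in density between giving that slot head $w$ and giving it no head. By (F1), its magnitude is at most $e^{4\varepsilon}F$. Thus $\log F(\lambda)$ is $C$-Lipschitz in $\ell_1$, which gives the first claim.

For the second, integrate Lemma 10 along the segment from $\lambda$ to $\lambda+\mathbf 1_e$. All densities on this segment agree up to a factor $C$. ∎

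Let $\Gamma_j$ consist of the slot nodes of layer $j$ and the hubs of $V_{j+1}$. Given $\mathbf y$, their lists depend only on the heads in layer $j$. These groups are therefore independent, and
$$F(\lambda)=\prod_{j=1}^rF_j,\tag{5}$$
where $F_j$ involves only the intensities of layer $j$ and changes only when a member of $\Gamma_j$ speaks.

### 5.3 The Hard Distributions

Let $\pi$ be the distribution with mass $1/\mu$ on each of $\mu,2\mu,\dots,K\mu$, and the remaining mass on $0$. Let $\theta\in[-1,0]$. Independently for each base cycle $c$, choose uniformly one of $2r+2$ *types*, and then choose its intensities as follows.

- **Core:** $(\lambda_{cj})_j\in\{0,1\}^r$ has probability $2^{-r}\big(1+\theta\prod_j(2\lambda_{cj}-1)\big)$.
- **Blank:** all $r$ intensities are zero.
- **Hidden-$j$** or **shown-$j$**, for $j\in[r]$: $\lambda_{cj}$ has law $\pi$, and the other intensities are zero.

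The hidden and shown types differ only in the analysis. Let $\mathcal D_\theta$ be the resulting distribution on graphs.

A row has $D$ independent entries in $[0,K\mu]$, each of mean at most $K^2$. Hoeffding's inequality gives
$$\Pr[\text{some row sum exceeds }\Lambda-K\mu]\le e^{-\Omega(D^{1/3})}.\tag{6}$$
This remains true given the type and intensities of any one base cycle.

**Lemma 12.** *A graph from $\mathcal D_{-1}$ has no $k$-cycle. A graph from $\mathcal D_0$ has $\mathrm{pack}_k(G)=\Omega(n)$ with probability $1-o(1)$.*

*Proof.* Every cycle is a union of connectors. For $k\ne8$ we have $2\lceil k/3\rceil<k<4\lfloor k/3\rfloor$, so a $k$-cycle uses exactly three connectors. For $k=8$ it uses exactly four. In both cases it projects to a base cycle with all intensities positive. There is no such base cycle when $\theta=-1$.

When $\theta=0$, with probability $1-o(1)$ the vector $\lambda$ is admissible and $\Omega(M)$ base cycles have all intensities equal to one. Fix such a $\lambda$, and drop the conditioning on tails at a cost of $o(1)$ in probability. Each of these base cycles has a connector on every edge with probability at least $(1-1/e)^r$. Changing one of the $O(M)$ independent slots changes the number of such cycles by at most one. By the bounded differences inequality, that number is $\Omega(M)$ with probability $1-o(1)$. Distinct base cycles give edge-disjoint $k$-cycles. ∎

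### 5.4 Indistinguishability

Fix $\theta$. Let $\omega$ record $\mathbf y$, all types, and all intensities except $\lambda_{cj}$ for cycles $c$ of type hidden-$j$. Martingales in this subsection are taken with respect to $\omega$ and the first $t$ answers.

Let $\bar F_j$ be the prior average of $F_j$ over the hidden intensities of layer $j$. By (5), the transcript has density $\prod_j\bar F_j$ given $\omega$. Let $\bar F_j[c\to s]$ be the same average with $\lambda_{cj}$ set to $s$. Define
$$L_{cj}(s)=\frac{\bar F_j[c\to s]}{\bar F_j},\qquad\bar\xi_{cj}=L_{cj}(1)-L_{cj}(0),\qquad X=\sum_{c\text{ blank}}\prod_{j=1}^r\bar\xi_{cj}.$$
By (F2), $X$ is the final value of a martingale that starts at zero.

Differentiating the law of one base cycle's intensities in $\theta$ gives $2^{-r}/(2r+2)$ times the signed measure $\prod_j(2\lambda_{cj}-1)$ on $\{0,1\}^r$. A cycle is blank with probability $1/(2r+2)$. The product rule therefore gives
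$$\frac{d}{d\theta}F(\mathcal D_\theta)=2^{-r}\,\mathbb E_\omega\Big[X\prod_j\bar F_j\Big],\qquad\text{so}\qquad\int\Big|\frac d{d\theta}F(\mathcal D_\theta)\Big|\,dQ\le\|X\|_2.\tag{7}$$

**Lemma 13.** *For each $j$ there is a martingale that starts at zero, does not move when $\Gamma_j$ speaks, and has a final value $X^{(j)}$ satisfying*
$$\|X-X^{(j)}\|_2^2\le C\Big(\frac{M}{\mu D^{r-1}}+\frac{M^2}{D^{10}}\Big).$$

*Proof.* We take $j=1$; the other layers are treated in the same way.

*Interpolation.* Let $l_0,\dots,l_K$ be the Lagrange basis polynomials for the points $0,\dots,K$. Put $\beta_s=l_s(1/\mu)-l_s(0)=O(1/\mu)$. The functional
$$\mathcal R(g)=\sum_{s=0}^K\beta_sg(s\mu)-g(1)+g(0)$$
vanishes on polynomials of degree at most $K$. Taylor's theorem gives, for smooth $g$,
$$|\mathcal R(g)|\le C\mu^K\int_0^{K\mu}|g^{(K+1)}(s)|\,ds.\tag{8}$$
Define $\psi(s\mu)=\beta_s/\pi(s\mu)$. Then $|\psi|\le C$ and $|\psi(0)|\le C/\mu$, so $\mathbb E_\pi\psi^2\le C/\mu$.

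Let $\mathcal B$ be the set of cycles of type blank, hidden-1 or shown-1. For $c\in\mathcal B$, put $Y_c=\prod_{j\ne1}\bar\xi_{cj}$. Define
$$X^{(1)}=\sum_{c\text{ shown-1}}\psi(\lambda_{c1})Y_c.$$
Its coefficients are determined by $\omega$, and it does not involve $\bar F_1$. It is thus the final value of a martingale of the required kind.

*Moments.* Given $(\omega,\tau)$, the hidden intensities of different layers are independent. For $c\in\mathcal B$ and $j\ne1$, (F3) therefore shows that $\bar\xi_{cj}$ is the conditional expectation of $\xi_{cj}$ given $\omega$, $\tau$ and all intensities of layer 1. Combine this with Corollary 11, (6), and the inequalities of Jensen and Hölder. Given the type and intensities of $c\in\mathcal B$, we obtain
$$|Y_c|\le C,\qquad\mathbb E\,Y_c^2\le CD^{1-r},\qquad\mathbb E\,\xi_{c1}^2Y_c^2\le CD^{-r}.\tag{9}$$

*Exchanging types.* Consider
$$V=\sum_{c\in\mathcal B}Y_c\left[\xi_{c1}\Big(\mathbf 1_{c\text{ blank}}-\frac{\mathbf 1_{c\text{ hidden-1},\ \lambda_{c1}=0}}{\pi(0)}\Big)+\psi(\lambda_{c1})\big(\mathbf 1_{c\text{ hidden-1}}-\mathbf 1_{c\text{ shown-1}}\big)\right].$$
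Condition on $\mathbf y$, $\lambda$, $\tau$, the set $\mathcal B$ and the types outside $\mathcal B$. This determines every $Y_c$ and $\xi_{c1}$.

The graph depends on the types only through $\lambda$, so the types inside $\mathcal B$ remain independent. Their odds (blank : hidden-1 : shown-1) are $1:\pi(0):\pi(0)$ if $\lambda_{c1}=0$, and $0:1:1$ otherwise. The summands of $V$ are thus conditionally independent with mean zero. By (9),
$$\|V\|_2^2\le C\,\mathbb E\sum_{c\in\mathcal B}Y_c^2\big(\xi_{c1}^2+\psi(\lambda_{c1})^2\big)\le\frac{CM}{\mu D^{r-1}}.\tag{10}$$

Now condition on $(\omega,\tau)$ instead, and apply (F3). For blank $c$, the mean of $\xi_{c1}$ is $\bar\xi_{c1}$. For hidden-1 cycles $c$, the mean of $\xi_{c1}\mathbf 1_{\lambda_{c1}=0}/\pi(0)$ is $L_{c1}(1)-L_{c1}(0)$, and the mean of $\psi(\lambda_{c1})$ is $\sum_s\beta_sL_{c1}(s\mu)$. Hence
$$\mathbb E[V\mid\omega,\tau]=X-X^{(1)}+E,\qquad E=\sum_{c\text{ hidden-1}}Y_c\,\mathcal R(L_{c1}).\tag{11}$$

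*The remainder.* Let $g_c(s)$ be $F(\lambda)$ with $\lambda_{c1}$ set to $s$. Then $\mathcal R(L_{c1})\prod_j\bar F_j$ is the prior average of $\mathcal R(g_c)$ over the hidden intensities. If all row sums are at most $\Lambda-K\mu$, then (8) and Lemma 10 give
$$\mathbb E_{\mathbf y}\int|\mathcal R(g_c)|\,dQ\le C(\mu/\sqrt D)^{K+1}=CD^{-10}.$$
For any other $\lambda$ the left side is at most $C$, because each $g_c(s)$ is a probability density. By (6) and (9), $\|E\|_1\le CMD^{-10}$.

Finally, $|X-X^{(1)}|\le CM$ by Corollary 11. Multiplying (11) by $X-X^{(1)}$ and taking expectations yields
$$\|X-X^{(1)}\|_2^2\le\|X-X^{(1)}\|_2\,\|V\|_2+CM^2D^{-10}.$$
Together with (10), this proves the lemma. ∎

*Proof of Theorem 2.* We use $\mathcal D_{-1}$ and $\mathcal D_0$. Lemma 12 gives the first two claims.

The martingale $X$ moves only when some group $\Gamma_j$ speaks. At such a step, its increment equals that of $X-X^{(j)}$. Orthogonality of martingale increments and Lemma 13 give
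$$\|X\|_2^2\le\sum_{j=1}^r\|X-X^{(j)}\|_2^2\le D^{-1/3+o(1)},$$
uniformly in $\theta$, since $M=D^{r-1+o(1)}$ and $r\le4$. Integrating (7) over $\theta\in[-1,0]$ bounds the total variation distance by $D^{-1/6+o(1)}$. As $n\le D^{3+o(1)}$, this is $O(n^{-1/20})$. ∎

## 6 Conclusion

Bounded degeneracy allows locally private detection of cycles of length three, four and five, and of no greater length. Bounded degree allows detection of every fixed length [6], as does a trusted curator. The impossibility therefore comes from high-degree nodes and the local model together.

We have not optimized the exponent $\gamma$, and our lower bound is proved for pure differential privacy. It would be interesting to find the smallest detectable packing for $k\le5$, and to determine which patterns other than cycles can be detected.

## Appendix

We derive Lemma 10 from a statement about two hubs.

Fix an edge $e=uw$ of $H$, with $u\in V_j$ and $w\in V_{j+1}$. Fix disjoint sets $I_1,\dots,I_m$ of slots of layer $j$, called *blocks*, and fix all edges outside these slots. A slot in a block has a *state* in $\{00,10,01,11\}$. The first bit says whether it has tail $u$ or no tail, and the second whether it has head $w$ or no head. Each such slot $i$ independently receives a uniformly random column of the following table.

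| Role | I | II | II | III | III | IV |
|---|---|---|---|---|---|---|
| State | 10 | 10 | 00 | 00 | 01 | 01 |
| Sign $\sigma_i$ | $+$ | $-$ | $+$ | $-$ | $+$ | $-$ |

Given the state, the sign is uniform. Given the role, its mean $\bar\sigma_i$ is $1,0,0,-1$ for roles I, II, III, IV respectively.

Let $\nu$ be the law of the graph given all roles. Let $\mathsf E_i$ be the linear operator on measures that sets the state of slot $i$ to $11$. These operators commute. Define
$$\mathsf A_s=\sum_{i\in I_s\text{ of role I}}(\mathsf E_i-1),\qquad\mathsf B_s=\sum_{i\in I_s\text{ of role IV}}(\mathsf E_i-1).$$
Both describe the creation of a connector. The first leaves the list of $u$ unchanged, and the second leaves the list of $w$ unchanged.

**Lemma 14.** *For $q\ge2$ and any choice of $\mathsf C_s\in\{\mathsf A_s,\mathsf B_s\}$,*
$$\left\|\frac{F(\mathsf C_1\cdots\mathsf C_m\nu)}{F(\nu)}\right\|_q^2\le C\prod_{s=1}^m|I_s|.$$
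*The norm is over the roles and the transcript, and $C$ depends only on $m$, $q$ and $\varepsilon$.*

*Proof.* We use induction on $m$. The case $m=0$ is trivial, as is the case of an empty block. Put $P=\prod_s|I_s|$.

*Step 1: fixing one block.* Let $\mathsf C=\mathsf C_2\cdots\mathsf C_m$. Let $z$ record the states in $I_1$, and let $\nu_z$ be $\nu$ conditioned on $z$. Define
$$\Psi_0=\frac{F(\mathsf C\nu_z)}{F(\nu_z)},\qquad\Psi_i=\frac{F(\mathsf E_i\mathsf C\nu_z)}{F(\nu_z)}\quad(i\in I_1).$$
We claim that, given all roles and states in $I_1$,
$$\|\Psi_0\|_q^2,\ \|\Psi_i\|_q^2\le CP/|I_1|.\tag{12}$$
For $\Psi_0$ this is the induction hypothesis. For $\Psi_i$, let $z'$ be $z$ with slot $i$ set to $11$. By (F1), $F(\nu_{z'})\le e^{4\varepsilon}F(\nu_z)$. Therefore
$$\int|F(\mathsf C\nu_{z'})|^qF(\nu_z)^{1-q}\,dQ\le e^{4\varepsilon(q-1)}\int|F(\mathsf C\nu_{z'})|^qF(\nu_{z'})^{1-q}\,dQ.$$
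Averaging over the other roles and applying the induction hypothesis to $z'$ proves (12).

*Step 2: all choices are close.* We have $\mathsf A_1-\mathsf B_1=\sum_{i\in I_1}\bar\sigma_i(\mathsf E_i-1)$. The measure $\mathsf E_i\nu_z$ does not depend on the state of slot $i$. So, given the roles, the mean of $\sigma_i\mathsf E_i\nu_z$ is $\bar\sigma_i\mathsf E_i\nu$. By (F3),
$$\frac{F((\mathsf A_1-\mathsf B_1)\mathsf C\nu)}{F(\nu)}=\mathbb E\Big[\sum_{i\in I_1}\sigma_i\Psi_i-\Psi_0\sum_{i\in I_1}\bar\sigma_i\ \Big|\ \text{roles},\tau\Big].$$

The $\Psi_i$ are determined by $z$, $\tau$ and the roles outside $I_1$. Given these, the signs in $I_1$ are independent and uniform. By (1) and (12), the first sum has squared $q$-norm at most $CP$. The same holds for the second term, by (12) and because the $\bar\sigma_i$ are independent, bounded and of mean zero.

The argument applies to every block. Hence any two of the $2^m$ ratios in the lemma differ by at most $C\sqrt P$ in $q$-norm.

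*Step 3: one choice is small.* Let
$$Z=\frac{F(\mathsf A_1\cdots\mathsf A_m\nu)}{F(\nu)},\qquad Z'=\frac{F(\mathsf B_1\cdots\mathsf B_m\nu)}{F(\nu)}.$$
For a slot $i\in I_s$ of role I, define $Z^{(i)}$ as $Z$ with $\mathsf A_s$ replaced by $\mathsf E_i-1$. For other slots put $Z^{(i)}=0$. By (F3) and (12), $\|Z^{(i)}\|_q^2\le CP/|I_s|$. Given the roles, all these quantities are final values of martingales that start at zero.

Under $\nu$, the following groups have independent lists: $u$ together with the role-II slots, $w$ together with the role-III slots, and each remaining slot or hub by itself. For a role-I slot $i$, the operator $\mathsf E_i$ preserves this independence and affects only slot $i$ and the group of $w$. By (F2), $Z$ therefore moves only when the group of $w$ or a role-I slot speaks.

Symmetrically, $Z'$ does not move when the group of $w$ speaks. At those steps, the increment of $Z$ equals that of $Z-Z'$. When a role-I slot $i$ speaks, the increment of $Z$ equals that of $Z^{(i)}$. Writing $\Delta_t$ for the increment at step $t$, we obtain
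$$\sum_t(\Delta_tZ)^2\le\sum_t\big(\Delta_t(Z-Z')\big)^2+\sum_i\sum_t(\Delta_tZ^{(i)})^2.$$
Take $q/2$-norms and apply Theorem 4 in both directions:
$$\|Z\|_q^2\le C\|Z-Z'\|_q^2+C\sum_i\|Z^{(i)}\|_q^2\le CP.$$
Step 2 extends the bound to every choice of the operators. ∎

The factor belonging to the group of $u$ cancels from $Z$. Thus $Z$ is unchanged if $\nu$ is conditioned further on the states of the role-II slots.

*Proof of Lemma 10.* The conditioning on $\mathbf y$ is on an event of probability at least $1/2$, so it suffices to prove the bound without it. The slots are then independent.

In the layer of $e=uw$, each of the states $10$, $00$ and $01$ has probability at least $1/(4N)$, because $\lambda$ is admissible. We can therefore generate each slot of that layer as follows. For each $s\in[m]$, with probability $1/(4Nm)$ it joins block $I_s$ and receives a random column of the table. Otherwise its tail and head are drawn from the residual distribution. Each $|I_s|$ is binomial with mean $\Lambda/m$.

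Let $h$ record the blocks, the roles, and the tails and heads of all slots except those of role III. Role-III slots have no tail, so $h$ determines $\mathbf y$. Let $\nu_h$ be the law of the graph given $h$. By the observation above, $F(\mathsf A_1\cdots\mathsf A_m\nu_h)/F(\nu_h)$ is the variable $Z$ of Lemma 14. Applying that lemma given the blocks and the slots outside them, and then taking binomial moments, gives $\|Z\|_q\le C\Lambda^{m/2}$.

Fix $\mathbf y$. For an ordered tuple of $m$ distinct slots with tail $u$, form a signed measure as follows. Give each of these slots the signed law "head $w$ minus no head", and let all other slots keep their conditional laws. Let $\zeta$ be the sum of these measures over all such tuples. The product rule gives
$$\partial_e^m\nu_{\mathbf y,\lambda}=(2\Lambda)^{-m}\zeta.$$
A slot with tail $u$ lies in $I_s$ and has role I with conditional probability $\frac{1/(24Nm)}{1/(2N)}=\frac1{12m}$. By independence of the slots,
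$$\mathbb E[\mathsf A_1\cdots\mathsf A_m\nu_h\mid\mathbf y]=(12m)^{-m}\zeta.$$
Now (F3) yields
$$\frac{\partial_e^mF(\lambda)}{F(\lambda)}=\Big(\frac{6m}{\Lambda}\Big)^m\,\mathbb E[Z\mid\mathbf y,\tau].$$
By Jensen's inequality, its $q$-norm is at most $C\Lambda^{-m/2}\le CD^{-m/2}$. ∎
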